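# Certifying Memory Revisions Without a Common Signal Scale

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch of memory revisions that preserves predicted class counts can be certified from uncalibrated reports, provided the reports share one signal scale (Singh, 2026). We determine how far this condition can be relaxed. The batch has $J$ groups of $m$ revisions. Each group has its own unknown channel, and the scales differ by a factor of at most $\kappa\in[1,\infty]$. We find the smallest certifiable audit margin $\delta^*$ up to constant factors, and $\sqrt m\,\delta^*$ up to an additive constant, uniformly in $m$, $J$ and $\kappa$. With unrestricted scales, margin $\delta$ requires $\Omega(\delta^{-2})$ reports in every group, however many groups are audited. This cost first rises and then falls with $J$: for $J=m^\theta$, we have $m(\delta^*)^2\sim2\bigl(\sqrt\theta-\sqrt{(\theta-1/2)_+}\bigr)^2\log m$. Committing only half of the groups, chosen after the audit, saves at most a constant factor. For nearly equal scales and many large groups, the threshold is asymptotically $(\kappa-1)/\sqrt{2\pi m}$. The lower bounds hold even when every revision is correct and the actual scales are equal.

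## 1 Introduction

An agent memory should replace its stored predictions only when there is evidence that the replacements are more accurate. That evidence often consists of reports of unknown reliability. In the Nous framework, a report repeats the true state with an unknown probability $\rho$, called the signal scale. Otherwise it is drawn from an unknown background. Singh (2026, Theorem 7) shows that the background cancels when a batch preserves predicted class counts. An audit margin $\delta$ can then be certified from $O(\delta^{-2})$ reports.

This result needs one scale for the whole batch, although different dialogues, attributes or auditors may have different scales. Singh gives a two-group example in which the summed audit contrast is positive and the clean gain is negative. The proposed remedy is to divide the error budget among separate group certificates. The example excludes the summed statistic, but it leaves open what other statistics can achieve.

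We answer that question by finding the minimax threshold. The paper makes four contributions.

1. We determine the certifiable margin for every group size, group count and scale ratio (Theorem 1). Separate certificates use the optimal leading threshold for up to about $\sqrt m$ groups. Beyond that point they can be improved, but only by a factor of order $\log J$ in group size.
2. We find the exact first-order cost of a small uncertainty about the scales, at every group size (Theorem 2).
3. We construct a certificate that attains the threshold with a different unknown background in every group (Theorem 3).
4. We extend the lower bounds to procedures that choose their groups after seeing the reports (Theorem 4).

Sections 2–5 give the model and results. The appendices contain all proofs.

## 2 Grouped Revisions and the Audit Contract

Fix a class count $K\ge2$ and an error level $0<\alpha\le1/4$. There are $J\ge1$ groups, each with an even number $m\ge2$ of revisions. Revision $(j,i)$ replaces the incumbent label $b_{ji}$ by $g_{ji}\ne b_{ji}$. These labels form the *design*. Every group is balanced, meaning that $\sum_i(e_{g_{ji}}-e_{b_{ji}})=0$, where $e_k$ is the coordinate vector of class $k$.

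A *world* specifies arbitrary fixed truths $z_{ji}$ and one channel per group. The reports are independent, with
$$
Y_{ji}\sim\rho_je_{z_{ji}}+u_j,\qquad 0<\rho_j\le1,\quad u_j\ge0,\quad \mathbf 1^{\mathsf T}u_j=1-\rho_j .
$$
Within a group, this is Singh's fixed-batch contract with zero misspecification. Let $\mathcal W_\kappa$ contain the worlds with $\max_j\rho_j\le\kappa\min_j\rho_j$. The case $\kappa=\infty$ imposes no restriction. Procedures know the design and $\kappa$ and observe the reports.

Define the clean and observed contrasts
$$
\zeta_{ji}=\mathbf 1\{g_{ji}=z_{ji}\}-\mathbf 1\{b_{ji}=z_{ji}\},\qquad
W_{ji}=\mathbf 1\{g_{ji}=Y_{ji}\}-\mathbf 1\{b_{ji}=Y_{ji}\}.
$$
The group gain, batch gain and standardized audit score are
$$
\Delta_j=\frac1m\sum_i\zeta_{ji},\qquad G=\frac1J\sum_j\Delta_j,\qquad X_j=\frac1{\sqrt m}\sum_iW_{ji}.
$$
Balance cancels the background, and Hoeffding's lemma bounds the fluctuations:
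$$
\mathbb EX_j=\sqrt m\,\rho_j\Delta_j,\qquad \operatorname{Var}X_j\le1,\qquad \mathbb Ee^{s(X_j-\mathbb EX_j)}\le e^{s^2/2}\quad(s\in\mathbb R).\tag{1}
$$

### 2.1 The Certification Threshold

A *pooled receipt* is a possibly randomized rule that accepts or declines the whole batch. It must accept with probability at most $\alpha$ in every world of $\mathcal W_\kappa$ with $G\le0$. A world has *margin* $\delta$ if $\rho_j\Delta_j\ge\delta$ for every $j$.

Let $\delta^*=\delta^*(m,J,\kappa)$ be the infimum of the $\delta>0$ with the following property. Every balanced design has a pooled receipt that accepts with probability at least $1-\alpha$ in all worlds of $\mathcal W_\kappa$ with margin $\delta$. Margins above one are impossible, so $\delta^*\le1$.

### 2.2 The Reference World

Our lower bounds require power in only one world. Each group has $m/2$ revisions from class 1 to class 2 and $m/2$ in the opposite direction. Every revision is correct, every scale equals $\delta$, and the background is uniform on the two classes. We call this the *reference world*. Its scales are equal, so the costs below come entirely from not knowing that they are equal.

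## 3 The Cost of Pooling

Put
$$
R=\min\{\kappa,\sqrt m\},\qquad \omega=\sqrt{1+\log R},\qquad \Lambda=\min\{J,R/\omega\}\ge1,
$$
$$
t=\sqrt{2\log(J/\Lambda)},\qquad D=\sqrt{2\log J}-t .
$$
These definitions give
$$
\log\Lambda=tD+D^2/2.\tag{2}
$$

**Theorem 1 (Pooling threshold).** *There are constants $0<c<C$, depending only on $K$ and $\alpha$, such that for all $m$, $J$ and $\kappa\in[1,\infty]$,*
$$
\bigl|\sqrt m\,\delta^*-D\bigr|\le C\tag{3}
$$
*and*
$$
c\le\frac{\sqrt m\,\delta^*}{J^{-1/2}+\min\{\kappa-1,1\}+D}\le C.\tag{4}
$$

Appendix C assembles the proof. Table 1 lists the main regimes.

| Scale ratio | Group count | $\sqrt m\,\delta^*$ |
|---|---|---|
| $\kappa=1$ | any | $\Theta(J^{-1/2})$ |
| $1<\kappa\le2$ | any | $\Theta(J^{-1/2}+\kappa-1)$ |
| $\kappa=\infty$ | $J\le\sqrt{m/\log m}$ | $\sqrt{2\log J}+O(1)$ |
| $\kappa=\infty$ | $J=m^\theta$, fixed $\theta>1/2$ | $(\sqrt\theta-\sqrt{\theta-1/2})\sqrt{2\log m}+O(1)$ |
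| $\kappa=\infty$ | $\log J\ge\log^2m$ | $\Theta(1)$ |

*Table 1: Smallest certifiable standardized margin.*

The first row is the rate of Singh's receipt. Separate Hoeffding receipts at level $\alpha/J$ require $X_j>\sqrt{2\log(J/\alpha)}$, and the third row matches this threshold up to an additive constant. In the fourth row, the optimal threshold decreases as groups are added. The last row shows where this decrease stops: each group must remain as large, up to a constant, as a batch certified on its own.

### 3.1 Two Obstructions

The term $\min\{\kappa-1,1\}$ comes from an exact ambiguity. Report noise can be applied in several stages. Any intermediate stage can be declared the truth, and the later stages then form the channel. When scales may differ, each group can stop at a stage where its revisions look harmful. Thus the unknown scale acts as a stopping time, which lowers the clean gain without changing the report law.

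The term $D$ comes from a few weakly audited groups. A group with scale $1/R$ can have standardized gain $-R$ and mean score only $-1$. A fraction of order $1/\Lambda$ of such groups cancels the remaining gain. They stay hidden until their lowest scores fall below the lowest scores of the reference world.

## 4 Receipts That Attain the Threshold

### 4.1 Nearly Common Scales

For finite $\kappa$, multiply negative scores by $\kappa$ and accept when
$$
\frac1J\sum_j\min\{X_j,\kappa X_j\}>\frac{\kappa}{\sqrt{\alpha J}}.\tag{5}
$$
Let $\beta_m=2^{-m-1}\binom m{m/2}$, so that $\beta_m\sim(2\pi m)^{-1/2}$.

**Theorem 2 (First-order cost of scale uncertainty).** *For $1\le\kappa<\infty$, rule (5) is a pooled receipt, and $\sqrt m\,\delta^*\le(\kappa-1)/2+2\kappa/\sqrt{\alpha J}$. For every even $m$,*
$$
\frac{(\kappa-1)\beta_m}{\kappa^2}\le\liminf_{J\to\infty}\delta^*\le\limsup_{J\to\infty}\delta^*\le(\kappa-1)\beta_m .\tag{6}
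$$

Appendices A.2 and B.1 prove the two directions. The endpoints of (6) agree to first order as $\kappa\downarrow1$, uniformly in $m$. One could instead absorb scale differences into Singh's total-variation budget. For $\kappa\le2$ that penalty has order $\kappa-1$, which exceeds the optimal penalty by a factor of order $\sqrt m$.

### 4.2 Arbitrary Scales

The penalty in (5) grows with $\kappa$. For large ratios we use a nonlinear penalty with one term for each range of scales. Set
$$
\gamma=\sqrt{2\log(3/\alpha)},\qquad \tau=(t-\gamma-7)_+,\qquad T=2J(D+1)/\gamma^2 .
$$
For integers $1\le k\le1+\log R$, set
$$
\tau_k=\min\{k,\tau\},\quad \lambda_k=\sqrt{\tau_k^2+2k},\quad d_k=\lambda_k-\tau_k,\quad w_k=8e^{\lambda_k(d_k+10)+6K+1}.
$$
By balance, the edges $b_{ji}\to g_{ji}$ of group $j$ split into directed cycles $c$ of length at most $K$. Fix such a decomposition and put $v_{jc}=m^{-1/2}\sum_{i\in c}W_{ji}$. If $\tau>0$, define
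$$
A_j=\min\Bigl\{T,\ \sum_kw_k\prod_c(1-\lambda_kv_{jc})\Bigr\}.
$$
If $\tau=0$, put $A_j=0$. Accept when
$$
\min_jX_j>\gamma-\tau\qquad\text{and}\qquad L:=\frac1J\sum_j(X_j-A_j)-\gamma-D-1>0.\tag{7}
$$

**Theorem 3 (Receipt for arbitrary scales).** *Suppose $4K(2+\log m)^3\le\sqrt m$. In every world of $\mathcal W_\kappa$, with probability at least $1-\alpha$, acceptance by (7) implies $0<L/\sqrt m\le G$. There is a constant $C=C(K,\alpha)$ such that (7) accepts with probability at least $1-\alpha$ in every world with margin $(D+C)/\sqrt m$.*

Appendix B.3 gives the proof. The rule estimates neither the scales nor the backgrounds.

## 5 Selecting Groups after the Audit

Separate receipts can commit some groups and decline others. To cover all such procedures, let a *selective receipt* output a set $S$ of groups, using the reports and independent randomness. In every world of $\mathcal W_\kappa$ it must satisfy
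$$
\mathbb P\Bigl\{S\ne\emptyset,\ \sum_{j\in S}\Delta_j\le0\Bigr\}\le\alpha .
$$
Individual committed groups may be harmful. Define $\delta^{\rm sel}$ as we defined $\delta^*$, replacing acceptance by $|S|\ge J/2$. A pooled receipt selects all groups or none, so $\delta^{\rm sel}\le\delta^*$.

**Theorem 4 (Limits of selection).** *There are absolute constants $c,C,\kappa_0>0$ with the following properties. In the reference world, every selective receipt satisfies*
$$
\mathbb P\{|S|\ge\varphi J\}\le\alpha+\frac C\varphi\Bigl(\delta\sqrt m+\frac1\kappa\Bigr)^{c}\qquad(0<\varphi\le1).\tag{8}
$$
*Moreover, $\sqrt m\,\delta^{\rm sel}\ge D/4-C$. For $\kappa\ge\kappa_0$, the ratio $\delta^*/\delta^{\rm sel}$ is bounded by a constant depending only on $K$ and $\alpha$.*

Appendices A.3, A.4 and C prove this result. Bound (8) does not depend on $J$. With unrestricted scales and $m\delta^2\to0$, no valid procedure commits a fixed fraction of the groups with probability above $\alpha+o(1)$.

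## 6 Related Work

### 6.1 Memory Certification

Singh (2026) introduces the fixed-batch contract, proves background cancellation and identifies the failure of summation across scales. That paper's receipts are the best earlier guarantees we know for this problem. It gives no lower bound for other pooled procedures.

### 6.2 Contamination and Sparse Detection

Carpentier et al. (2021) estimate a minimum effect from $n$ observations, of which $k\ge n/2$ may be contaminated upward. Their minimax risk has order $\log(n/(n-k))/\sqrt{\log n}$. With $n=J$ and $n-k=J/\Lambda$, this is the order of $D$, and it is the closest precedent for that term. They also use empirical Laplace transforms, which our cycle products resemble.

Their bounds hold up to constant factors for Gaussian uncontaminated observations, and the risk vanishes at any fixed contamination proportion. Here the threshold is determined to an additive constant, each group has an unknown background, and the stopping obstruction keeps the threshold from vanishing.

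The residual mixture in Appendix A.4 is a standard contamination argument, used for example by Luo and Gao (2024). The expression for $D$ has the form of the maximum-statistic boundary in Donoho and Jin (2004). When $\tau=0$, the first condition in (7) is an intersection–union test (Berger, 1982).

### 6.3 Sensitivity Analysis and Optional Stopping

Up to normalization, (5) uses the statistic that Fogarty (2020) studies for average effects under biased treatment assignment. The new part of Theorem 2 is its matching lower bound in the present model. Combining exponential statistics over many scales follows Robbins (1970). The survival estimate in Appendix A.3 adapts the expander-walk argument of Ajtai, Komlós and Szemerédi (1987).

## 7 Limitations

The constants in Theorem 3 are large, and we make no claim about small-sample performance. For $\kappa=\infty$ and $J\to\infty$, the threshold is determined only up to a constant factor. The upper bounds assume equal group sizes, exact channels and a positive margin in every group. The threshold is a worst case over balanced designs.

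The lower bounds use the freedom of the fixed-batch contract. Scales may be associated with the truths, and scales near one are not excluded. External calibration or a sampling model for the truths can lower the threshold. Theorem 4 concerns whole groups and does not cover selection of individual revisions after the audit.

## 8 Conclusion

Under a common signal scale, the reports needed for certification can be spread across groups. With unrestricted scales, every group needs order $\delta^{-2}$ reports. The remaining logarithmic cost peaks near $\sqrt m$ groups and eventually disappears. Explicit receipts attain these limits without source calibration.

## Appendix A Proofs of the Lower Bounds

Write $\mu=\delta\sqrt m$ and $x^-=\max\{-x,0\}$. A bar denotes the average of a vector's coordinates. Let $Q_p$ be the law of $m$ independent signs of mean $p$. A *$\rho$-copy* of a sign vector multiplies its coordinates by independent signs of mean $\rho$. A $\rho$-copy of a $Q_p$ sample has law $Q_{\rho p}$.

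### A.1 Reduction to Explanations

Use the design of Section 2.2, truths in $\{1,2\}$, and backgrounds $u_j=(1-\rho_j)(e_1+e_2)/2$. Then $\zeta_j$ can be any vector in $\{\pm1\}^m$. The reports are equivalent to $W_j$, which is a $\rho_j$-copy of $\zeta_j$. In the reference world, the $W_j$ are independent with law $Q_\delta$.

An *explanation* is a joint law of $(\rho,\zeta,W)$ for one group, with $0<\rho\le1$ and $\rho\ge1/\kappa$, under which $W$ given $(\rho,\zeta)$ is a $\rho$-copy of $\zeta$. Taking $J$ independent draws produces a random world in $\mathcal W_\kappa$ together with its reports. Let $M$ be the marginal law of $W$. Averaging the validity condition over this random world gives, for every selective receipt and $n>0$,
$$
\mathbb P_{\rm ref}\{|S|\ge n\}\le\alpha+J\,\mathrm{TV}(M,Q_\delta)+\mathbb P\Bigl\{|S|\ge n,\ \sum_{j\in S}\Delta_j>0\Bigr\}.\tag{9}
$$
Here TV denotes total variation. If the last two terms sum to less than $1/2$, the required power is impossible at margin $\delta$.

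For the parametric bound, take $\delta=1/(4\sqrt{Jm})$ and the null world with all $\zeta_{ji}=-1$ and $\rho_j=\delta$. Its Kullback–Leibler divergence from the reference world is $Jm\delta\log\frac{1+\delta}{1-\delta}\le1/4$. Pinsker's inequality gives total variation below $1/2$. Hence
$$
\sqrt m\,\delta^*\ge1/(4\sqrt J).\tag{10}
$$

### A.2 Two Scales

Let $\beta(p)=\mathbb E\bar\xi^{\,-}$ for $\xi\sim Q_p$ and $p\in[0,1]$. The mean absolute deviation of a fair binomial gives $\beta(0)=\beta_m$. Monotone coupling of the signs gives
$$
\beta_m-p\le\beta(p)\le\beta_m.\tag{11}
$$
A sum of $m$ fair signs has second moment $m$ and fourth moment at most $3m^2$. Hölder's inequality therefore gives $1/4\le\sqrt m\,\beta_m\le1/2$.

Fix $r\in[\max\{\delta,1/\kappa\},1]$. Draw $\xi\sim Q_{\delta/r}$ and let $W$ be an $r$-copy of $\xi$. Set
$$
(\rho,\zeta)=\begin{cases}(r,\xi),&\bar\xi<0,\\(1,W),&\bar\xi\ge0.\end{cases}
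$$
The choice of case is independent of the noise from $\xi$ to $W$. This is therefore an explanation, and $M=Q_\delta$ exactly. Its gain $\Delta=\bar\zeta$ satisfies
$$
\mathbb E\Delta=\delta-(1-r)\beta(\delta/r)\le\delta/r-(1-r)\beta_m.\tag{12}
$$
For $r=1/\kappa$ and $\delta<(\kappa-1)\beta_m/\kappa^2$, this mean is negative. The law of large numbers and (9) prove the lower bound in (6).

For finite $J$, put $y=\min\{\kappa-1,1\}>0$, $r=1/(1+y)$ and $\mu=y/32$. Then (12) gives $\sqrt m\,\mathbb E\Delta\le2\mu-y/8=-y/16$. Also $m\mathbb E\Delta^2\le m\mathbb E\bar\xi^2+m\mathbb E\bar W^2\le3$. Chebyshev's inequality gives $\mathbb P\{G>0\}\le768/(Jy^2)$. Thus $\sqrt m\,\delta^*\ge y/32$ when $Jy^2\ge3072$. Otherwise (10) is at least a constant multiple of $y$. In all cases,
$$
\sqrt m\,\delta^*\ge c\bigl(J^{-1/2}+\min\{\kappa-1,1\}\bigr).\tag{13}
$$

### A.3 Stopping across Scales

We prove (8). Put $x=\mu+1/\kappa$. By enlarging $C$, we may assume $x\le1/256$. Let $n\ge1$ be the largest integer with $2^nx\le1/128$, and put $r_k=2^{k-n}$ for $0\le k\le n$. These scales lie in $[1/\kappa,1]$.

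Draw $\xi_0\sim Q_{\delta/r_0}$. Let $\xi_{k+1}$ be a $1/2$-copy of $\xi_k$, and put $W=\xi_n$. Then $\xi_k\sim Q_{\delta/r_k}$. Given $\xi_0,\ldots,\xi_k$, the vector $W$ is an $r_k$-copy of $\xi_k$.

Stop at the first $k<n$ with $\sqrt m\,\bar\xi_k\le-1/4$. If there is none, take $k=n$ and call the group a survivor. Set $(\rho,\zeta)=(r_k,\xi_k)$. By the Markov property this is an explanation, and $M=Q_\delta$.

For fair signs, the Paley–Zygmund inequality and symmetry give $\mathbb P\{\sqrt m\,\bar\xi\le-1/2\}\ge3/32$. Monotone coupling to $\xi_k$ increases the standardized sum by a nonnegative variable of mean $\mu/r_k\le1/128$. The increase exceeds $1/4$ with probability at most $1/32$. Each set $B_k=\{\sqrt m\,\bar\xi_k>-1/4\}$ therefore has probability at most $15/16$.

Products of standardized coordinates form orthonormal bases for functions of $\xi_k$ and of $\xi_{k+1}$. Conditional expectation is diagonal in these bases, and each coordinate has correlation at most $1/2$. Thus any $f(\xi_k)$ and $h(\xi_{k+1})$ of unit $L^2$ norm satisfy
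$$
|\mathbb Efh|\le|\mathbb Ef\,\mathbb Eh|+\tfrac12\sqrt{\operatorname{Var}f\,\operatorname{Var}h}\le\tfrac12+\tfrac12|\mathbb Ef\,\mathbb Eh|.
$$
If $f$ and $h$ are supported on $B_k$ and $B_{k+1}$, Cauchy–Schwarz bounds the right side by $31/32$. Multiplying the norms of these restricted transition operators bounds the survival probability by $q=(31/32)^{n-1}$.

A survivor has $\sqrt m\,\Delta_j=X_j$, and every other group has $\sqrt m\,\Delta_j\le-1/4$. For every set $S$,
$$
\sqrt m\sum_{j\in S}\Delta_j\le-\frac{|S|}4+\sum_{j\text{ survives}}\Bigl(|X_j|+\frac14\Bigr).
$$
Since $\mathbb EX_j^2\le1+\mu^2$, the last sum has mean at most $2J\sqrt q$. Markov's inequality bounds the last term of (9), for sets of size at least $\varphi J$, by $8\sqrt q/\varphi$. Finally $2^{-n}<256x$, so $\sqrt q\le Cx^c$. This proves (8). ∎

### A.4 Hidden Weak Groups

Put $B=640$, $P=Q_{-1/\sqrt m}$ and $Q=Q_\delta$.

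**Lemma 5 (Hidden mass).** *The following holds for every sufficiently large absolute constant $C_1$. Let $1\le\Lambda'\le\Lambda$, and define $t',D'$ from $\Lambda'$ as $t,D$ are defined from $\Lambda$. If $0<\mu\le D'-C_1$, then $\pi=B/\Lambda'<1$ and*
$$
\varepsilon:=\sum_w\bigl(\pi P(w)-Q(w)\bigr)_+\le\frac1{20J}.
$$

*Proof.* By (2), $\sqrt m\ge\Lambda'\ge e^{C_1^2/2}$. Thus $\pi<1$, and $m$ is as large as we need. Put $d=\mu+1$, $r=t'+1$ and $s=r/D'$. Since $D'\ge2$, identity (2) also gives
$$
(1+s)d\le D'+t'+1\le1+\log\Lambda'\le\log m.
$$

For one coordinate, write the likelihood ratio of $P$ to $Q$ as $1+x$. Then $\mathbb E_Qx=0$ and $|x|\le h:=d/(\sqrt m(1-\delta))\le1/2$. Taylor's theorem gives
$$
\mathbb E_Q(1+x)^{1+s}\le1+\tfrac12s(1+s)h^2e^{2(1+s)h}.
$$
Both $\delta$ and $(1+s)h$ are $O(m^{-1/2}\log m)$, while $s(1+s)d^2\le\log^2m$. Taking the product over coordinates therefore gives
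$$
\log\mathbb E_Q(P/Q)^{1+s}\le\tfrac12s(1+s)d^2+1.
$$

Pointwise, $(\pi P-Q)_+\le\pi P(\pi P/Q)^s$. Substitution of (2) shows that
$$
\log J-(1+s)\log\Lambda'+\tfrac12s(1+s)D'^2=\tfrac12(r-t')^2=\tfrac12 .
$$
Also $s(D'^2-d^2)\ge sD'(C_1-1)\ge C_1-1$. Hence
$$
\log(J\varepsilon)\le\tfrac32-(1+s)\bigl(\tfrac12(C_1-1)-\log B\bigr)\le-\log20
$$
for large $C_1$. ∎

**The explanation.** Under the lemma's hypotheses, make a group *weak* with probability $\pi$. A weak group has $\rho=1/R$ and $\zeta\sim Q_{-R/\sqrt m}$, so $W\sim P$. Otherwise take $\rho=1$ and draw $\zeta=W$ from the law proportional to $(Q-\pi P)_+$. This measure has mass $1-\pi+\varepsilon$, so the second branch contributes at most $(Q-\pi P)_+$ to $M$. Consequently,
$$
M\le\max\{\pi P,Q\},\qquad J\,\mathrm{TV}(M,Q)\le J\varepsilon\le1/20 .
$$

Let $N_S$ count the weak groups in $S$, and put $Z_j=\sqrt m\,\Delta_j+R\,\mathbf 1\{j\text{ is weak}\}$. For a weak group, $Z_j$ is centered with variance at most one. Otherwise $Z_j=X_j$. Since $\mu\le\sqrt{2\log R}$, we have $\mathbb E|Z_j|\le\mu+2\le4\omega$. Thus $\sum_j|Z_j|\le80J\omega$ except with probability $1/20$. On that event, $R\ge\Lambda\omega$ gives, simultaneously for all $S$,
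$$
N_S\ge80J/\Lambda\quad\Longrightarrow\quad\sqrt m\sum_{j\in S}\Delta_j\le80J\omega-RN_S\le0.\tag{14}
$$

**Pooled receipts.** Suppose $D>C_1$, and take $\Lambda'=\Lambda$ and $\mu=D-C_1$. The number of weak groups is binomial with mean $640J/\Lambda\ge640$. By Chebyshev's inequality, it is below half its mean with probability at most $1/160$. Equations (9) and (14) prove
$$
\sqrt m\,\delta^*\ge D-C_1.\tag{15}
$$

**Selective receipts.** Suppose $D/4>C_1$, and take $\Lambda'=\sqrt\Lambda$ and $\mu=D/4-C_1$. The lemma applies because (2) gives
$$
D'\ge\frac{\log\Lambda}{2\sqrt{2\log J}}\ge\frac D4 .
$$
Moreover $(\mu+1)^2\le D^2/16\le(\log\Lambda)/8$, so
$$
\mathbb E_Q(Q/P)=\Bigl(1+\frac{(\mu+1)^2}{m-1}\Bigr)^m\le\Lambda^{1/4}.
$$
Call group $j$ *exposed* if $Q(W_j)>\sqrt\Lambda\,P(W_j)$. This event has probability at most $\Lambda^{-1/4}$ under $Q$ and at most $\Lambda^{-1/2}$ under $P$. Since $M\le P+Q$, more than $J/4$ groups are exposed with probability at most $8\Lambda^{-1/4}$. This is at most $1/20$ for large $C_1$.

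Condition on all reports and on the receipt's randomness. Then $S$ is fixed, and the groups are weak independently. An unexposed group is weak with probability
$$
\pi P/M\ge\min\{1,\pi P/Q\}\ge B/\Lambda.
$$
If $|S|\ge J/2$ and at most $J/4$ groups are exposed, the conditional mean of $N_S$ is at least $160J/\Lambda\ge160$. Chebyshev's inequality gives $N_S\ge80J/\Lambda$ except with probability $1/40$. By (14), the last two terms of (9) sum to at most $3/20+1/40<1/2$. Therefore
$$
\sqrt m\,\delta^{\rm sel}\ge D/4-C_1.\tag{16}
$$
Bounds (15) and (16) are trivial when their right sides are nonpositive. ∎

## Appendix B Proofs for the Receipts

Write $\rho_{\max}=\max_j\rho_j$.

### B.1 Upper Bounds in Theorem 2

The map $x\mapsto\min\{x,\kappa x\}=x-(\kappa-1)x^-$ is concave and $\kappa$-Lipschitz. Let $F_j$ be its value at $X_j$. By (1) and Jensen's inequality,
$$
\operatorname{Var}F_j\le\kappa^2,\qquad \mathbb EF_j\le\sqrt m\min\{\rho_j\Delta_j,\kappa\rho_j\Delta_j\}\le\sqrt m\,\rho_{\max}\Delta_j .
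$$
Chebyshev's inequality shows that (5) has level $\alpha$.

For power we use Hoeffding (1956, Theorem 3). Among sums of $m$ independent Bernoulli variables with a given mean, the binomial maximizes the expectation of every convex function. Replace each zero $W_{ji}$ by an independent fair sign. By Jensen's inequality, this cannot decrease $\mathbb EX_j^-$. In a world with margin $\delta$, Hoeffding's theorem and (11) then give $\mathbb EX_j^-\le\sqrt m\,\beta(\rho_j\Delta_j)\le\sqrt m\,\beta_m$.

Thus $\mathbb EF_j\ge\sqrt m(\delta-(\kappa-1)\beta_m)$. A second use of Chebyshev's inequality gives
$$
\delta^*\le(\kappa-1)\beta_m+2\kappa/\sqrt{\alpha Jm}.
$$
Both upper bounds follow, since $\sqrt m\,\beta_m\le1/2$. ∎

### B.2 A Truncated Product Bound

The next lemma needs no lower bound on the variance. This is what permits arbitrary backgrounds.

**Lemma 6 (Truncated product).** *Let $v_c$ be finitely many independent variables with $|v_c|\le h/2$ and $\sigma^2=\sum_c\operatorname{Var}v_c\le1$. Put $a=-\sum_c\mathbb Ev_c$ and $\nu=\sum_c(\mathbb Ev_c)^2$. Let $0\le s\le\lambda$, $\lambda\ge1$ and $\lambda^3h\le1/2$. For $\Pi=\prod_c(1-\lambda v_c)$ and $T,w>0$,*
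$$
\mathbb E\min\{T,w\Pi\}\ge\tfrac14\min\Bigl\{Te^{-s^2/2-5s},\ we^{\lambda a-(\lambda-s)^2/2-10\lambda-1-3\lambda^2\nu/2}\Bigr\}.
$$

*Proof.* Put $x_c=v_c-\mathbb Ev_c$ and $\Gamma=\prod_c(1-sx_c)$. Each factor has mean one and lies in $[1/2,1+\lambda h]$. Let $\tilde{\mathbb E}$ denote expectation under the density $\Gamma$. The variables remain independent, and $\tilde{\mathbb E}x_c=-s\operatorname{Var}v_c$.

For $|y|\le1/2$,
$$
(1+y)\log(1+y)\le y+y^2/2+|y|^3,\qquad \log(1+y)\ge y-y^2/2-|y|^3 .
$$
The first inequality gives $\tilde{\mathbb E}\log\Gamma\le s^2\sigma^2/2+1/2$. The second gives
$$
\begin{aligned}
\tilde{\mathbb E}\log\Pi&\ge\lambda a+\lambda s\sigma^2-(\lambda^2/2+\lambda^3h)(1+\lambda h)(\sigma^2+\nu)\\
&\ge\lambda a+\lambda s\sigma^2-\lambda^2\sigma^2/2-1-3\lambda^2\nu/2 ,
\end{aligned}
$$
because $(\lambda^2/2+\lambda^3h)(1+\lambda h)\le\lambda^2/2+1$.

The logarithm is 2-Lipschitz on $[1/2,3/2]$. The tilted variances of $\log\Gamma$ and $\log\Pi$ are therefore at most $6s^2$ and $6\lambda^2$. By Chebyshev's inequality, with tilted probability at least $1/2$,
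$$
\log\Gamma\le\tilde{\mathbb E}\log\Gamma+5s\qquad\text{and}\qquad\log\Pi\ge\tilde{\mathbb E}\log\Pi-5\lambda .
$$
Restrict $\mathbb E\min\{T,w\Pi\}=\tilde{\mathbb E}[\min\{T,w\Pi\}/\Gamma]$ to this event. The claim follows from $\sigma^2\le1$, $s\le\lambda$ and $e^{-1/2}/2>1/4$. ∎

### B.3 Proof of Theorem 3

When $\tau>0$, we have $t>0$ and hence $\Lambda=R/\omega$. Then $\omega^2=1+\log\Lambda+\log\omega$. Using $\log\omega\le(\omega^2-1)/2$ and (2), we obtain
$$
\omega^2\le1+2tD+D^2,\qquad\text{so}\qquad\omega\le1+t+D\le(1+t)(1+D).\tag{17}
$$

**The penalty covers hidden harm.** Consider a group with $\mathbb EX_j=-a$, where $0<a<\tau$. We claim that
$$
\mathbb EA_j\ge2\sqrt m\,\rho_{\max}|\Delta_j|.\tag{18}
$$
Put $R'=\min\{R,1/\rho_j\}$. The quantity $\sqrt m\,\rho_{\max}|\Delta_j|=a\rho_{\max}/\rho_j$ is at most each of $a\kappa$, $a/\rho_j$ and $\sqrt m$. It is therefore at most $(1+a)R'$.

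Take $k=1+\lfloor\log R'\rfloor$, so that $R'\le e^k$ and $\rho_j\le e^{1-k}$. The background cancels on each cycle, giving $|\mathbb Ev_{jc}|\le\rho_j|c|/\sqrt m$. Thus $\nu\le K\rho_j^2$. Since $1\le\lambda_k\le k+1$, it follows that $\lambda_k^2\nu\le4K$.

Apply Lemma 6 with $h=2K/\sqrt m$, $s=\tau_k$, $\lambda=\lambda_k$ and $w=w_k$. The assumption on $m$ gives $\lambda_k^3h\le1/2$ and makes every product in $A_j$ positive. The identity $\lambda_kd_k=k+d_k^2/2$ shows that the lemma's second branch, including the factor $1/4$, is at least
$$
2e^{k+\lambda_ka}\ge2(1+a)R'.
$$

For the first branch, put $\gamma'=\gamma+7$, so that $t=\tau+\gamma'$. We have $J=Re^{t^2/2}/\omega$. Hence (17) gives $T\ge2Re^{t^2/2}/(\gamma^2(1+t))$, and
$$
\tfrac14Te^{-\tau_k^2/2-5\tau_k}\ge\frac{R\,e^{2\tau}e^{\gamma'^2/2}}{2\gamma^2(1+\tau)(1+\gamma')}\ge2R(1+\tau)\ge2(1+a)R'.
$$
The middle step uses $e^{2\tau}\ge(1+\tau)^2$ and $e^{\gamma'^2/2}\ge4(1+\gamma')^3$ for $\gamma'\ge7$. This proves (18).

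**Validity.** If some group has $\mathbb EX_j\le-\tau$, then by (1) the first condition in (7) holds with probability at most $\alpha/3$. Otherwise, (18) applies to every group with negative gain. Consequently every group satisfies
$$
\mathbb EX_j-\tfrac12\mathbb EA_j\le\sqrt m\,\rho_{\max}\Delta_j .
$$
Since $0\le A_j\le T$, we have $\mathbb Ee^{-A_j/T}\le e^{-\mathbb EA_j/(2T)}$. Independence and Markov's inequality give
$$
\sum_jA_j\ge\tfrac12\sum_j\mathbb EA_j-J(D+1)
$$
except with probability $\alpha/3$. By (1), the average score exceeds its mean by more than $\gamma$ with probability at most $\alpha/3$. Outside these two events, $L\le\sqrt m\,\rho_{\max}G$. Acceptance then implies $0<L\le\sqrt m\,G$.

**Power.** Suppose $\mathbb EX_j\ge D+C$ for every $j$. If $C\ge3\gamma+7$, then
$$
\mathbb EX_j-(\gamma-\tau)\ge\sqrt{2\log J}+\gamma .
$$
By (1) and a union bound, the first condition in (7) fails with probability at most $\alpha/3$.

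Suppose next that $\tau>0$. If $\tau_k=k$, then $d_k\le1$. Otherwise $\tau_k=\tau$. In that case $k\le1+\log R\le\log\Lambda+\omega$, so (2) and (17) give
$$
\lambda_k^2\le t^2+2\log\Lambda+2\omega\le(t+D+2)^2 .
$$
In both cases $d_k\le D+\gamma+9$. Independence of the cycles gives $\mathbb E\prod_c(1-\lambda_kv_{jc})\le e^{-\lambda_k\mathbb EX_j}$. Since $\lambda_k\ge\sqrt{2k}$,
$$
\mathbb EA_j\le8e^{6K+1}\sum_{k\ge1}e^{-\sqrt{2k}\,(C-\gamma-19)}\le\alpha/3
$$
for sufficiently large $C(K,\alpha)$. This bound also holds when $\tau=0$.

The average penalty thus exceeds one with probability at most $\alpha/3$. The average score is below $D+C-\gamma$ with probability at most $\alpha/3$. Outside the three exceptional events, $L\ge C-2\gamma-2>0$ and the rule accepts. ∎

## Appendix C Completion of Theorems 1 and 4

Theorem 3 gives $\sqrt m\,\delta^*\le D+C$ for all $m$ above a constant depending on $K$. For smaller $m$, the same bound follows from $\delta^*\le1$ after enlarging $C$. Together with (15), this proves (3).

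For (4), first suppose $\kappa\ge2$. The denominator has order $1+D$, so the upper bound follows from (3). Equations (13) and (15) give $\sqrt m\,\delta^*\ge\max\{c,D-C_1\}$, which is at least a constant multiple of $1+D$.

Now suppose $\kappa<2$. If $J=1$, then $D=0$. Otherwise (2) gives
$$
D\le\frac{2\log\kappa}{\sqrt{2\log J}}\le2(\kappa-1).
$$
The denominator therefore has order $J^{-1/2}+\kappa-1$. Theorem 2 and (13) supply the two bounds. This proves Theorem 1.

The first two claims of Theorem 4 are (8) and (16). Apply (8) with $\varphi=1/2$. For a small absolute constant $c_1$, its right side is at most $1/2$ whenever $\delta\sqrt m\le c_1$ and $\kappa\ge\kappa_0:=1/c_1$. For these $\kappa$,
$$
\sqrt m\,\delta^{\rm sel}\ge\max\{c_1,\ D/4-C_1\}.
$$
Comparison with $\sqrt m\,\delta^*\le D+C$ proves the final claim. ∎
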